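# THE INFORMATION IN SLIDING TWO-GROUP SPLITTINGS: SHARP RATES FOR DETECTING DISCONTINUITIES FROM NOISY GRID DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Katsevich and Ramm find discontinuities of a signal on a grid in $\mathbb R^p$ by sliding a ball of radius $R$ and splitting its nodes into a group with larger values and a group with smaller values. We determine, up to constant factors, how faint a given signal can be and still be detected by some procedure that sees only these splittings. We assume that $R\to\infty$, that the proportions of the groups are fixed, and that the errors are i.i.d. with finite Fisher information and positive density at the splitting quantile. The answer is governed by one length $\ell$, of order $R^{5/4}$ for $p=1$ and $R^{1+3p/4}$ for $p\ge2$. For a smooth edge of diameter $n$, the critical jump is of order $(n^{p-1}\min(n,\ell))^{-1/2}$. For faint signals of a fixed shape and diameter $n=o(\ell)$, a distribution-free detector attains the power of the sign test with known quantile, which is the best possible. The change of exponent in dimension two comes from percolation of the windows that split at a common level.

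*2020 Mathematics Subject Classification.* Primary 62G10; Secondary 62M40, 60K35.

*Key words and phrases.* Edge detection, thin line detection, sliding window, order polytope, percolation.

## 1. INTRODUCTION

In this paper we find the limits of all algorithms that use the same data as those of Katsevich and Ramm [10]. Their algorithms split the $M$ nodes of each window into an upper and a lower group, and then examine how the groups are arranged in that window. They prove consistency for a fixed jump, and they leave the choice of the radius $R$ to the user. A basic question remains. If the splittings of all windows may be combined in any way, how faint can a discontinuity be, and how large must $R$ be?

We make three assumptions:

1) the errors are independent, with a common absolutely continuous density $f$ such that $I=\int f'^2/f<\infty$;
2) the upper group has $M_0=\lceil(1-q)M\rceil$ nodes, where $q\in(0,1)$ is fixed;
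3) $f(\mu)>0$, where $\mu$ is the $q$-quantile of the errors.

Edge detection in [10] uses $q=1/2$. Other values of $q$ arise for thin lines and spots.

A single splitting is unchanged when a constant is added to the signal in its window. One might therefore expect the splittings to miss everything that varies on scales longer than $R$. We show that, as $R\to\infty$, the correct scale is much longer. In units of the grid step it is

$$\ell=RM^{1/4}\quad(p=1),\qquad \ell=RM^{3/4}\quad(p\ge2).\tag{1.1}$$

*Case $p=1$.* As the window slides, the level that separates the groups wanders over about $\sqrt M$ consecutive order statistics. Counting the nodes that change group measures the change of this level, with an error of about $M^{1/4}$ order statistics per window. These errors accumulate and give the length $RM^{1/4}$. On a line nothing better is possible, because every level is sooner or later avoided by all the windows that contain some node.

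*Case $p\ge2$.* Here the windows that split at one prescribed level form an infinite overlapping network. Along it the level can be followed with an error of order one per window. There are about $\sqrt M$ such levels, and using all of them gives the length $RM^{3/4}$.

Splitting a window by intensity goes back at least to [12]. The same data occur in texture analysis as median binary patterns [8], and the census transform [18] is a close relative. Optimality theory is available for global ranks [9], including rank scans of images [2]. Efficiencies are also known for rankings within disjoint blocks [15]. For overlapping windows, [3] gives limit theorems and change point tests for ordinal patterns of fixed length. Other models of local comparisons on geometric graphs are studied in [4] and [5]. We know of no earlier determination of the information in overlapping splittings, or of either exponent in (1.1).

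Several ideas are borrowed. The data compatible with given splittings form an order polytope [16]. We study variances on it through an elliptic equation, in the spirit of the Helffer–Sjöstrand method as used in [14]. The percolation argument is an enhancement in the sense of [1], combined with a domination device of the kind used in [13].

Section 2 describes the detector and states the results. Section 3 proves the impossibility bound. Section 4 reduces the positive results to one proposition and proves it for $p=1$. Section 5 proves it for $p\ge2$, using a lemma from the Appendix.

## 2. THE DETECTOR AND THE MAIN RESULTS

The observations are
$$u_x=s(x)+\zeta_x,\qquad x\in\mathbb Z^p,$$
where $s$ has finite support and the $\zeta_x$ are the errors. Their law is $P_s$. As in [10], the windows are
$$B_c=\{x\in\mathbb Z^p:|x-c|\le R\},\qquad c\in(\mathbb Z+\tfrac12)^p.$$
Each has $M\asymp R^p$ nodes. The *splitting* of a window is its upper group, that is, the set of its $M_0$ nodes with the largest values.

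Let $\mathcal G$ be the $\sigma$-field generated by all splittings, and put
$$\Delta(s)=\sup_{B\in\mathcal G}|P_s(B)-P_0(B)|.$$
This is the largest possible difference between the probabilities of detection and of false alarm.

Write $\|\cdot\|$ for the norm of $l^2(\mathbb Z^p)$ and $\nabla$ for the discrete gradient. Define
$$\|s\|_n^2=\min_\varphi\{\|s-\varphi\|^2+n^2\|\nabla\varphi\|^2\}
=\int_{[-\pi,\pi]^p}|\hat s(\xi)|^2\frac{n^2\lambda(\xi)}{1+n^2\lambda(\xi)}\frac{d\xi}{(2\pi)^p},\tag{2.1}$$
where $\lambda(\xi)=4\sum_i\sin^2(\xi_i/2)$. The norm $\|s\|_n$ increases with $n$, while $\|s\|_n/n$ decreases. By Parseval's identity, for $n\ge2$,
$$\|s\|_n^2\asymp n^{-p}\sum_{|h|\le n}\|s-s(\cdot+h)\|^2.\tag{2.2}$$
Constants $c,C$ may depend on $p,q,f$.

Let $F$ be the distribution function of the errors. Under $P_0$ the variables $t_x=F(u_x)$ are independent and uniform on $(0,1)$. For weights $w$ with zero sum put
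$$S_w=\sum_xw(x)\mathbf 1\{t_x>q\}.$$
This sign statistic cannot be computed from the splittings, so the detector uses its conditional expectation. For a cube $Q$, let $\mathcal G(Q)$ be generated by the splittings of the windows inside the concentric cube $9Q$.

*Step 1.* Choose disjoint cubes $Q$, and on each of them weights $w_Q$ with zero sum. Record the splittings.

*Step 2.* Compute $T=\sum_QE_0[S_{w_Q}\mid\mathcal G(Q)]$. Declare the signal present if $T$ exceeds the threshold from Step 0.

*Step 0.* Choose the threshold to give the required probability of false alarm for independent uniform data.

Neither $T$ nor its null distribution depends on $f$. For linear $w_Q$, the statistic imitates the centroid of [10] for a large window $Q$ whose values have never been ranked together.

**Theorem 1.** *Under assumptions 1)–3), there are $C$ and $R_0$ such that, for all $R\ge R_0$ and all $s$,*
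$$\Delta(s)\le C\|s\|_\ell .$$

**Theorem 2.** *Under assumptions 1)–3), there is a function $\Psi$ with $\Psi(\theta)\ge c\min(\theta,1)$, and $\Psi(\theta)\to1$ as $\theta\to\infty$, that has the following property. If $R\to\infty$, $\max|s|\to0$ and $\|s\|_\ell\to\theta\in(0,\infty)$, then*
$$\liminf\Delta(s)\ge\Psi(\theta).$$
*This bound is attained by detectors of the above form.*

**Theorem 3.** *Assume 1)–3). Let $R\to\infty$, $\max|s|\to0$ and $\|s\|\to\theta\in(0,\infty)$. Suppose that the support of $s$ has at most $R^{O(1)}$ nodes, and that $\|s\|_n\to\theta$ for some $n=o(\ell)$. Then the most powerful $\mathcal G$-measurable test of level $\alpha$ has limiting power*
$$\Phi\Big(\frac{\theta f(\mu)}{\sqrt{q(1-q)}}-\Phi^{-1}(1-\alpha)\Big),$$
*where $\Phi$ is the standard normal distribution function. A detector of the above form attains this power.*

Let $U$ be a fixed bounded domain with $C^2$ boundary, and let $n\to\infty$. Formula (2.2) gives the following consequences.

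*Edges and spots.* If $s=D\mathbf 1_{nU}$, then $\|s\|_\ell^2\asymp D^2n^{p-1}\min(n,\ell)$. For $n\ge\ell$ the critical jump is therefore of order
$$R^{-5/8}\quad(p=1),\qquad n^{-(p-1)/2}R^{-(4+3p)/8}\quad(p\ge2).$$

*Thin lines.* Let $s$ equal $D$ on a layer of width $d$ around $n\,\partial U$, with $1\ll d\ll n$, and vanish elsewhere. Then $\|s\|_\ell^2\asymp D^2n^{p-1}\min(d,\ell)$.

*Choice of $R$.* Let $s(x)=n^{-p/2}s_0(x/n)$, with $s_0$ continuous and compactly supported, and let $R\to\infty$. The critical radius is $n^{4/5}$ for $p=1$ and $n^{4/(4+3p)}$ for $p\ge2$. For images it is $n^{2/5}$. If $R$ is of smaller order, no algorithm does asymptotically better than guessing. If $R$ is of larger order, the full power of the sign test is available.

These results concern a given signal and large windows. We do not find the exact power at the critical radius, or the additional cost of searching for an unknown position.

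## 3. JUSTIFICATION OF THE IMPOSSIBILITY BOUND

The idea is to imitate a slowly varying signal by a motion of the data that changes no splitting.

We may assume $\|s\|_\ell\le1$. Let $A$ be averaging over a cube of side $\lceil\ell\rceil$, and put $\varphi=A^2s$. By (2.1),
$$\|s-\varphi\|+\ell\|\nabla As\|\le C\|s\|_\ell .$$
Put $o(x,k)=\max\{|\varphi(y)-\varphi(x)|:|y-x|\le2kR\}$. Since $|\nabla\varphi|^2\le A|\nabla As|^2$ and $R\le\ell$,
$$o(x,1)\le CM^{-1/2},\qquad \sum_xo(x,k)^2\le Ck^{p+2}R^2\ell^{-2}\|s\|_\ell^2.\tag{3.1}$$

The squared Hellinger distance between $f$ and its shift by $a$ is at most $Ia^2/4$. Hence $\Delta(s)\le\Delta(\varphi)+C\|s-\varphi\|$, and it remains to bound $\Delta(\varphi)$.

It suffices to consider events determined by a finite family of windows. Fix such a family, and a finite set of nodes containing these windows and the support of $\varphi$. Fix $\theta\in[0,1]$ and work under $P_{\theta\varphi}$.

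Form a graph whose vertices are the nodes and the windows. Join each window to its nodes and to the windows that it intersects. The *height* of a node $x$ is $u_x$. The height $m_c$ of a window is the least value in its upper group. The length of an edge is $\kappa$ times the absolute difference of the heights, where
$$\kappa=\sqrt M\quad(p=1),\qquad\kappa=M\quad(p\ge2).$$
Thus $\ell^2=R^2\kappa^2M^{-1/2}$. Let $d$ be the resulting path distance.

By the triangle inequality, shortest paths can be taken without chords. The interior vertices of a chordless path are windows, and its nonconsecutive windows are disjoint. Let $k_x$ be the largest number of edges in a chordless path from $x$ of length at most one. Let $\mathcal A_x$ be the event $k_x\ge1$.

**Lemma 1.** *For large $R$,*
$$P(k_x\ge k\mid u_x)\le Ce^{-ck},\qquad E\big[P(\mathcal A_x\mid u_x)^{1/2}\big]\le CM^{-1/2}.$$

*Proof.* Let $p\ge2$. On a chordless path take the second, fourth, and subsequent even windows, and the nodes whose values are their heights. These nodes are distinct and differ from $x$. Starting from $x$, successive nodes are at most $6R$ apart, and their values have total variation at most $1/M$. The density $f$ is bounded. So, given $u_x$, the expected number of such sequences with $j$ terms is at most
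$$(CM)^j(C/M)^j/j!.$$
This proves the first bound for $p\ge2$.

Let $p=1$. Call a node $z$ a *barrier* if $|m_c-u_x|>M^{-1/2}$ for all windows containing $z$. The windows of a path of length at most one from $x$ cannot cover a barrier. Given $u_x$, the events that the nodes $z=x\pm2Mi$, $i\ge1$, are barriers are independent.

Each of these events has probability at least $c$. To see this, suppose that $u_x\le\mu+\theta\varphi(z)$; the other case is symmetric. It is enough that every window containing $z$ have at least $M_0$ values above $\mu+\theta\varphi(z)+M^{-1/2}$. By (3.1), each value does so with probability $1-q+O(M^{-1/2})$. Donsker's theorem gives a positive lower bound for this event. The windows of a chordless path with $k$ edges cover an interval of length at least $(k-1)M/2$, so the first bound follows.

For the second bound, use Hoeffding's inequality and chaining over the centers of the windows containing $x$. Together with (3.1) and $f(\mu)>0$, they give
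$$P\Big(\max_{B_c\ni x}|m_c-\mu-\theta\varphi(x)|>v\ \Big|\ u_x\Big)\le Ce^{-cMv^2},\qquad 0<v<c.$$
On $\mathcal A_x$ one of these heights is within $1/\kappa\le M^{-1/2}$ of $u_x$. Therefore
$$P(\mathcal A_x\mid u_x)\le Ce^{-cM\zeta_x^{*2}}+Ce^{-cM},\qquad \zeta_x^*=u_x-\mu-\theta\varphi(x).$$
Take square roots and integrate against the bounded density. ∎

*Proof of Theorem 1.* For each node $x$ define
$$V_x=\int_0^1\min\{\varphi(y):y\text{ a node},\ d(x,y)\le r\}\,dr,\qquad \chi_x=V_x-\varphi(x).$$
Equivalently,
$$\chi_x=-\int_{-\infty}^{\varphi(x)}\big(1-d(x,\{\varphi\le z\})\big)_+dz.$$
These are bounded Lipschitz functions of $u$. Writing $D\chi_x$ for the gradient in $u$, we have almost everywhere
$$|\chi_x|\le\mathbf 1_{\mathcal A_x}o(x,k_x),\qquad |D\chi_x|\le2\kappa k_x\mathbf 1_{\mathcal A_x}o(x,k_x).\tag{3.2}$$

The data with prescribed splittings form a convex cone. On a facet of this cone, $u_x=u_y$ for two nodes in opposite groups of some window $B_c$. Both values then equal $m_c$. So $d(x,y)=0$ and $V_x=V_y$, which says that $V$ is tangent to the facet.

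Put $\sigma_x=-(f'/f)(u_x-\theta\varphi(x))$. For an event $B$ determined by the splittings, the divergence theorem gives $E\,\mathbf 1_B\sum_x(\partial_xV_x-V_x\sigma_x)=0$. Hence
$$\frac d{d\theta}P_{\theta\varphi}(B)=E\,\mathbf 1_B\sum_x\varphi(x)\sigma_x=E\,\mathbf 1_B\sum_x\delta_x,\qquad \delta_x=\partial_x\chi_x-\chi_x\sigma_x .$$
For $x\ne y$, two integrations by parts give $E\delta_x\delta_y=E\,\partial_y\chi_x\,\partial_x\chi_y$. This holds for smooth $\chi$, and for Lipschitz $\chi$ by mollification. Consequently
$$E\Big(\sum_x\delta_x\Big)^2\le3\sum_xE|D\chi_x|^2+2\sum_xE\chi_x^2\sigma_x^2 .$$
Apply (3.2), Lemma 1 and the conditional Cauchy–Schwarz inequality. The right side is at most
$$C(\kappa^2M^{-1/2}+I)\sum_x\sum_{k\ge1}e^{-ck}o(x,k)^2,$$
and by (3.1) this is at most $C\|s\|_\ell^2$. Integration over $\theta$ finishes the proof. ∎

## 4. JUSTIFICATION OF THE DETECTOR

From now on, probabilities without a subscript refer to $P_0$. Put $n_0=\lceil RM^{1/8}\rceil$, so that $R\ll n_0\ll\ell$.

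**Proposition 1.** *For every $\delta>0$ there is $c_\delta\in(0,1)$ such that the following holds for large $R$. If $w$ has zero sum and is supported in a cube $Q$ of side $n\in[n_0,c_\delta\ell]$, then*
$$E\operatorname{Var}(S_w\mid\mathcal G(Q))\le\delta\|w\|^2 .$$

Partition the grid into cubic *blocks* of side $b=\lfloor\varepsilon R/(2\sqrt p)\rfloor$. Here $\varepsilon<1/10$ is a constant, chosen in Lemma 4 when $p\ge2$. Any two adjacent blocks lie in a common window.

**Lemma 2.** *Let $w$ have zero sum and be supported in a rectangular array of blocks with at most $L$ blocks on a side. There is a centered statistic $\hat S_w$, linear in the indicators of the upper groups of windows that contain blocks of the array, such that*
$$E(S_w-\hat S_w)^2\le CL^2M^{-1/2}\|w\|^2 .$$

*Proof.* Suppose first that $w$ is supported in one window. Let $\hat S_w$ be the sum of $w$ over the upper group. The variables
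$$e_x=\mathbf 1\{t_x>q\}-\mathbf 1\{x\text{ is in the upper group}\}$$
are exchangeable in the window. The sum $\sum e_x^2$ is the absolute deviation of a $\mathrm{Bin}(M,1-q)$ variable from $M_0$, so $Ee_x^2\le CM^{-1/2}$. Since $\sum w=0$, the error $\sum w(x)e_x$ is centered, with variance at most $2\|w\|^2Ee_x^2$.

In general, subtract from $w$ its mean on each block. By the discrete Poincaré inequality, the block means are the divergence of a flow on the array whose norm is at most $CL$ times theirs. Thus $w=\sum w_i$, where each $w_i$ has zero sum and lives on one block or on an adjacent pair, and $\sum\|w_i\|^2\le CL^2\|w\|^2$. Estimate each $S_{w_i}$ as above. Each error is independent of all but boundedly many of the others. ∎

For $p=1$, Proposition 1 follows at once, because $L\asymp n/R$ and $\ell=RM^{1/4}$. The case $p\ge2$ is proved in Section 5.

We shall use local asymptotic normality in the following form [9], [17, Chapters 6–7]. If $\max|s|\to0$ and $\|s\|$ is bounded, then
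$$\log\frac{dP_s}{dP_0}=-\sum_xs(x)\frac{f'}f(u_x)-\frac I2\|s\|^2+o_P(1).$$
By Le Cam's third lemma, a statistic $S_w$ with $\max|w|\to0$ and $\|w\|\asymp1$ is asymptotically normal under both laws. Its variance is $q(1-q)\|w\|^2$, and its mean under $P_s$ is $f(\mu)\sum w(x)s(x)$.

*Proof of Theorem 2.* Fix $\delta,\theta_0>0$ with $c_\delta\theta\ge2\theta_0$. Let $n$ be the least integer with $n\ge n_0$ and $\|s\|_n\ge\theta_0$. Since $\|s\|_n/n$ decreases, $n\le c_\delta\ell$ for large $R$. Moreover, either $n=n_0$ or $\|s\|_n\le2\theta_0$.

Partition the grid into cubes $Q$ of side $n$. Let $\bar s_Q$ be the mean of $s$ on $Q$, and put $w_Q=(s-\bar s_Q)\mathbf 1_Q$. Averaging over translates of the partition and using (2.1), we find a translate with $\sum\|w_Q\|^2\ge c\|s\|_n^2$. Keep a subfamily with disjoint cubes $9Q$ that carries at least a fraction $9^{-p}$ of this sum. Over this subfamily put
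$$w=\sum w_Q,\qquad s'=\sum(s-\bar s_Q)\mathbf 1_{9Q}.$$
The Poincaré inequality and (2.1) give $\|s'\|\le C\|s\|_n$. Adding a constant on $9Q$ changes no splitting there, so $T$ has the same law under $P_s$ and $P_{s'}$. Proposition 1 gives $E(T-S_w)^2\le\delta\|w\|^2$.

Divide $T$ and $S_w$ by $\sqrt{q(1-q)}\,\|w\|$, and pass to a subsequence along which all norms converge. The normalized $S_w$ tends to $N(0,1)$ under $P_0$, and to $N(\tau,1)$ under $P_{s'}$, where $\tau\ge c\theta_0$.

Let $h(v)$ be $v-\tau/2$ truncated to $[-1,1]$. Then
$$\tfrac12\big(E_{s'}h(S_w)-E_0h(S_w)\big)\to G(\tau),$$
where $G$ is increasing, $G(\tau)\ge c\min(\tau,1)$, and $G(\infty)=1$.

If $n=n_0$ along the subsequence, Proposition 1 applies with $\delta\to0$. By contiguity we may then replace $S_w$ by $T$ without changing the limit. Otherwise $\|s'\|\le C\theta_0$. The likelihood ratios are uniformly integrable and have a lognormal limit. Truncating them and applying the Cauchy–Schwarz inequality, we see that the replacement changes the limit by at most $C\sqrt\delta\,(e^{C\theta_0^2}-1)^{1/2}$. In both cases
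$$\liminf\Delta(s)\ge G(c\theta_0)-C\sqrt\delta\,(e^{C\theta_0^2}-1)^{1/2}.$$

For $\theta_0\le1$, one fixed small $\delta$ makes the right side at least $c\theta_0$. For large $\theta_0$, a small $\delta=\delta(\theta_0)$ makes it close to one. This gives both properties of $\Psi$. Since $h$ is monotone, threshold tests on $T$ attain the bound. ∎

*Proof of Theorem 3.* We may assume $n\ge n_0$. The hypothesis says that $\int|\hat s|^2(1+n^2\lambda)^{-1}\to0$. So for some translate of the partition into cubes of side $n$, the function $w=\sum_Qw_Q$, now summed over all cubes, satisfies $\|s-w\|\to0$. The errors $S_{w_Q}-E[S_{w_Q}\mid\mathcal G(Q)]$ are centered, and each is independent of all but boundedly many others. Proposition 1 gives $T-S_w\to0$ in $L^2$. By contiguity, $T$ has the stated power.

For the converse, fix $\gamma>0$. Under either law, with probability tending to one, every window that meets the support of $s$ has its two separating values in $(\mu-\gamma,\mu+\gamma)$. Indeed, there are polynomially many such windows, and each fails with probability at most $e^{-cM}$, where $c$ depends on $\gamma$.

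On this event the splittings are determined by the values off the support and by the values on the support truncated to $[\mu-\gamma,\mu+\gamma]$. The Fisher information of a truncated observation tends to $f(\mu)^2/(q(1-q))$ as $\gamma\to0$. Local asymptotic normality and the Neyman–Pearson lemma give the upper bound. ∎

## 5. JUSTIFICATION OF PROPOSITION 1 FOR $p\ge2$

We choose a large integer $K$ first, and then let $R\to\infty$. Constants $C_K$ may depend on $K$, while $c$ and $C$ do not.

### 5.1. Reduction to a plane

Enlarge $Q$ slightly to a union of cubes of side $Kb$. By Lemma 2, replacing $w$ by its means on these cubes costs a mean square error $C_KM^{-1/2}\|w\|^2$. By averaging successively in the coordinate directions, write the resulting function as an orthogonal sum of $p$ functions. The $i$-th has zero sum along every line in direction $i$.

For each of these functions, cut the cube into *layers*. A layer extends in direction $i$ and in one other coordinate direction, and is one block thick in the remaining directions. For a layer with middle plane $\Pi$, we use only the windows in $9Q$ whose centers are within $2R$ of $\Pi$. The estimation error of a layer is then centered and independent of all but $C$ of the others.

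It therefore suffices to treat one layer. Let $\mathcal H$ be generated by the splittings of its windows. The layer is an $L\times L$ square $\mathcal S$ of *tiles*, each consisting of $K\times K$ blocks, where $L\asymp n/(KR)\to\infty$. The function $w$ has zero sum and equals a constant $w_\Lambda$ on each tile $\Lambda$. Put $|w|^2=\sum w_\Lambda^2$, so that $\sqrt M|w|\le C\|w\|$. We shall prove
$$\big(E\operatorname{Var}(S_w\mid\mathcal H)\big)^{1/2}\le\big(K^Ce^{-cK}+o(1)+C_Kn/\ell\big)\|w\|.\tag{5.1}$$
Choosing $K$ and then $c_\delta$ gives Proposition 1.

Let $\beta>0$ be a small constant, chosen in Lemma 4. For $1\le j\le J=\lfloor\beta\sqrt M/K\rfloor$, let
$$I_j=[q+(j-1)K/M,\ q+jK/M].$$
Let $y_j$ be its midpoint and $I_j^*$ the concentric interval of triple length. Let $g_j$ be zero below $I_j$, one above it, and linear on it. Put
$$S_j=\sum_xw(x)g_j(t_x),\qquad \bar S=J^{-1}\sum_jS_j.$$
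Then $E(S_w-\bar S)^2\le CM^{-1/2}\|w\|^2$, so we may replace $S_w$ by $\bar S$.

### 5.2. A vector field

Write $x\prec y$ if some window of the layer has $x$ in its lower group and $y$ in its upper group. Given $\mathcal H$, the vector $(t_x)_{x\in9Q}$ is uniform on the convex polytope
$$\{0<t_x<1,\quad t_x<t_y\text{ whenever }x\prec y\}.$$
Call a field $V=(V_x)$ *tangent* if it is in $H^1$ on each such polytope and has zero normal component on the boundary. This means that $V_x=V_y$ on facets $t_x=t_y$, and $V_x=0$ on facets $t_x\in\{0,1\}$. In this section $D$ denotes the gradient in $t$.

For tangent $V$, Lipschitz $H$ and $\mathcal H$-measurable $\hat H$, the divergence theorem gives
$$E\,V\cdot DH=-E(H-\hat H)\operatorname{div}V.\tag{5.2}$$

**Lemma 3.** *There is a tangent field $V$ such that*
$$E\,V\cdot D\bar S=\big(E\operatorname{Var}(\bar S\mid\mathcal H)\big)^{1/2},\qquad E(\operatorname{div}V)^2\le1,\qquad E\sum_x|DV_x|^2\le1.$$
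*For every $j$ it satisfies*
$$E\sum_xg_j'(t_x)V_x^2\le1.\tag{5.3}$$

*Proof.* On a bounded convex domain in any dimension, the solution of the Neumann problem $-\Delta v=H$, with $H\in L^2$ of mean zero, belongs to $H^2$. The $L^2$ norm of its Hessian, taken in the Hilbert–Schmidt sense, is at most that of $H$ [7, §§3.1–3.2]. Solve this problem on each polytope with $H=\bar S-E[\bar S\mid\mathcal H]$, and put $V=Dv/(EH^2)^{1/2}$. If $H=0$, take $V=0$. This proves the first assertions.

For Lipschitz $g:[0,1]\to[0,1]$, the field with components $(g(t_x)-\frac12)V_x^2$ is in $W^{1,1}$ and has zero normal component. Its divergence has mean zero, so
$$E\sum g'(t_x)V_x^2=-E\sum(2g(t_x)-1)V_x\partial_xV_x\le\Big(E\sum V_x^2\Big)^{1/2}.$$
Taking $g(t)=t$ gives $E\sum V_x^2\le1$. Taking $g=g_j$ then gives (5.3). ∎

### 5.3. Windows that split at a common level

Fix $j$. Nodes with $t_x\in I_j$ will be called *active*.

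For a tile $\Lambda$, let $a\Lambda$ be the concentric square in $\Pi$ with $a$ times its side. Place in $2\Lambda$ a triangular lattice of spacing $\varepsilon R$, called the *net*. The nets of different tiles are translates of one another. For a net point $v$, take a nearest window $B_c$, in a translation invariant way, and put
$$X_v=M^{-1/2}\Big(\sum_{x\in B_c}g_j(t_x)-M_0\Big).$$

An edge of the net is *mixed* if $X$ has opposite signs at its ends. Its *disc* is the open disc in $\Pi$ of radius $(1-2\varepsilon)R$ about its midpoint. Call the sign pattern *closed* if the discs of the mixed edges cover a circuit that surrounds $1.2\Lambda$ inside $1.6\Lambda$.

**Lemma 4.** *One can choose $\varepsilon$ and $\beta$ so that, for large $K$ and $R\ge R(K)$, the sign pattern is closed with probability at least $1-Ce^{-cK}$, uniformly in $j$.*

*Proof.* Measure lengths in units of $R$. Along subsequences, the finite vector $(X_v)$ converges in law to $(\sqrt{q(1-q)}\,Y_v+a)$, where $|a|\le\beta$. Here $Y_v$ is the integral of white noise over the unit ball of $\mathbb R^p$ about $v$, normalized to have variance one.

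Take $\varepsilon$ so that $2-10\varepsilon$ is an integer multiple of $\varepsilon$. Consider the triangular sublattice with that spacing. To each of its sites $v$ assign two *candidates*, namely $v$ and its net neighbor in a fixed direction. Assign to it also the region $H_v$, which is its Voronoi hexagon times $\mathbb R^{p-2}$. The unit ball about a candidate of $v$ meets only $H_v$ and the six neighboring regions. Its volume outside $H_v$ is $O(\varepsilon^{3/2})$.

Let $A_v$ be the event that the noise in $H_v$ contributes more than $\varepsilon^{5/8}$ to at least one of the two candidates of $v$. The two contributions have correlation $1-\Theta(\varepsilon)$. Hence
$$P(A_v)\ge\tfrac12+c\sqrt\varepsilon-C\varepsilon^{5/8}.$$
Let $W_v$ be the event that the noise in $H_v$ contributes more than $\varepsilon^{5/8}/12$ in absolute value to some candidate of a neighbor. Its probability satisfies $\delta_0\le C\exp(-c\varepsilon^{-1/4})$. The pairs $(A_v,W_v)$ are independent and identically distributed. If $A_v$ occurs and $W$ occurs at no neighbor, then some candidate of $v$ has $Y>\varepsilon^{5/8}/2$.

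Realize $W_v$ as the intersection of seven independent events of probability $\delta_0^{1/7}$, and assign them to $v$ and its six neighbors. Off $W_v$, realize $A_v$ as a further independent event $A_v'$. Call $v$ open if $A_v'$ occurs and none of the seven events assigned to $v$ occurs. Sites are then open independently, with probability greater than $1/2$ when $\varepsilon$ is small.

The critical probability of the triangular lattice is $1/2$. Above it, the probability that an annulus of fixed shape has no open circuit is exponentially small in the size of the annulus [6], [11]. Take $\beta<\sqrt{q(1-q)}\,\varepsilon^{5/8}/2$. With probability at least $1-Ce^{-cK}$, our annulus then contains a polygonal circuit of net points with $X>0$ and steps at most $2-9\varepsilon$. By symmetry it also contains such a circuit with $X<0$.

Suppose that the sign pattern is not closed. Then some path crosses the annulus and avoids all discs of mixed edges. The net points at distance less than $1-2\varepsilon$ from a point of this path are connected by unmixed edges. Hence all net points that close to the path have one sign. But the path meets both polygons, so it passes within $1-4\varepsilon$ of a vertex of each. This is a contradiction. ∎

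Choose $\rho=\rho(K)>0$ so that, for large $R$, the probability that some $|X_v|\le2\rho$ is at most $e^{-K}$. For each closed sign pattern fix a circuit. The mixed edges whose discs meet it form the *chain* of $\Lambda$. Let $z(\Lambda)$ be a block of the layer containing the midpoint of one edge of the chain.

Take a Lipschitz function $\eta:\mathbb R\to[0,1]$ that is zero on $[-\rho,\rho]$ and one outside $[-2\rho,2\rho]$. Put
$$\omega_\Lambda=\mathbf 1\{\text{the pattern is closed}\}\prod_v\eta(X_v),\qquad \omega_{\Lambda,z}=\omega_\Lambda\mathbf 1\{z(\Lambda)=z\}.$$
These are Lipschitz functions of $(X_v)$, with constants $C_K$.

Call $\Lambda$ *good* if the following conditions hold.

(i) $\omega_\Lambda=1$.

(ii) Each mixed edge has a window, centered within $\varepsilon R$ of its midpoint, whose upper group consists exactly of its nodes with $t_x>y_j$.

(iii) Each block of the layer that meets $2\Lambda$ contains active nodes with values both below and above $y_j$.

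(iv) Every sequence of active nodes with increasing values and steps at most $2R$, starting within $2R$ of $2\Lambda$, has fewer than $C_1K$ steps.

(v) At most $N$ nodes within $(2C_1K+6)R$ of $2\Lambda$ have values in $I_j^*$. These values are at least $1/(NM)$ from each other and from the ends of $I_j^*$.

Condition (i) is covered by Lemma 4. By Lemma 6 in the Appendix, the probability that (i) and (v) hold but (ii) fails tends to zero. Condition (iii) fails with probability at most $CK^2e^{-cK}$. The expected number of sequences in (iv) with $k$ steps is at most $CK^3(CK)^k/k!$, which determines a suitable $C_1$ independent of $K$. Condition (v) fails with probability at most $e^{-K}$ if $N=N(K)$ is large.

Thus, for large $R$,
$$P(\Lambda\text{ is not good})\le Ce^{-cK}.\tag{5.4}$$
The range of dependence of these events, measured in tiles, is bounded independently of $K$.

For a good tile, choose a window as in (ii) for each edge of its chain. Let $\mathcal P_\Lambda$ be the set of active nodes in these windows. It contains the active nodes of $z(\Lambda)$.

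If two discs overlap, their windows share a block of the layer. By (ii) and (iii), the set $\mathcal P_\Lambda$ is therefore connected by pairs $x\prec y$. The circuits of adjacent tiles intersect, so
$$\mathcal P_\Lambda\cap\mathcal P_{\Lambda'}\ne\emptyset\quad\text{for adjacent good tiles }\Lambda,\Lambda'.\tag{5.5}$$

Let $O_\Lambda$ be the oscillation of $V_x$ over $\mathcal P_\Lambda$ if $\Lambda$ is good, and zero otherwise. Put
$$\mathcal E_j=E\sum_{x:\,t_x\in I_j^*}|DV_x|^2,\qquad\text{so that}\quad\sum_j\mathcal E_j\le3.\tag{5.6}$$

**Lemma 5.** *Summing over the tiles of the concentric square $3\mathcal S$, one has $\sum_\Lambda EO_\Lambda^2\le C_KM^{-2}\mathcal E_j$.*

*Proof.* Call a node *free* if it lies within $(2C_1K+4)R$ of $2\Lambda$ and its value is in $I_j^*$. Condition on $\mathcal H$, on the set of free nodes, and on all other values. The free values, multiplied by $M$, are then uniform on a convex polytope $\mathcal D$. If $\Lambda$ is good, (v) shows that $\mathcal D$ has dimension at most $N$, has diameter at most $C_K$, and contains a ball of radius $1/C_K$.

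Take $x\prec y$ in $\mathcal P_\Lambda$, and a longest $\prec$-path from $x$ to $y$. Let $a\prec a'$ be consecutive on it. There is no other $\prec$-path from $a$ to $a'$. Let $Z$ be the set of nodes other than $a$ that can be reached from $a$ by a $\prec$-path and have values below $t_{a'}$. By (iv), all these nodes are free.

Raise $t_a$ to $t_{a'}$. Move the values in $Z$, keeping their order, to equally spaced points of the interval $(t_{a'},t_{a'}+1/(2NM))$. Apart from the pair $a\prec a'$, any constraint that bounds a moved node from above involves another moved node or a value at least $t_{a'}+1/(NM)$. So after rescaling, every constraint other than $t_a\le t_{a'}$ holds with slack at least $1/C_K$. Hence $\mathcal D$ has a facet $t_a=t_{a'}$ containing a relative ball of radius $1/C_K$.

The trace of $V_a-V_{a'}$ on this facet is zero. The geometric bounds just obtained give a uniform Poincaré inequality:
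$$\int_{\mathcal D}(V_a-V_{a'})^2\le C_KM^{-2}\int_{\mathcal D}\big(|DV_a|^2+|DV_{a'}|^2\big).$$
Whether $\mathcal D$ and a pair $(a,a')$ satisfy these geometric bounds is determined by the conditioning. On a good tile, $O_\Lambda^2$ is at most $N$ times the sum of $(V_a-V_{a'})^2$ over all such pairs. Take expectations and sum over the tiles. ∎

### 5.4. Proof of (5.1)

We bound $E\,V\cdot DS_j$ in two stages.

*Moving the weights to the blocks $z(\Lambda)$.* For a set of nodes $A$, write $S_A=\sum_{x\in A}g_j(t_x)$. Put $H_{\Lambda,z}=K^2S_z-S_\Lambda$. Then
$$V\cdot DS_\Lambda=K^2\omega_\Lambda V\cdot DS_{z(\Lambda)}+(1-\omega_\Lambda)V\cdot DS_\Lambda-\sum_z\omega_{\Lambda,z}V\cdot DH_{\Lambda,z}.\tag{5.7}$$
Multiply by $w_\Lambda$, sum over $\mathcal S$, and take expectations. By the Cauchy–Schwarz inequality, (5.3) and (5.4), the second term contributes at most $K^Ce^{-cK}\sqrt M|w|$.

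The weights in $H_{\Lambda,z}$ have zero sum. By Lemma 2, we can write $H_{\Lambda,z}=\hat H_{\Lambda,z}+e_{\Lambda,z}$, with $\hat H_{\Lambda,z}$ measurable with respect to $\mathcal H$. The error depends only on nodes near $\Lambda$ and satisfies
$$Ee_{\Lambda,z}^2\le C_K\sqrt M,\qquad |e_{\Lambda,z}|\le C_KM.$$
The field $\omega_{\Lambda,z}V$ is tangent. Dropping the subscripts, (5.2) gives
$$E\,\omega V\cdot DH=-E\,\omega e\operatorname{div}V-E\,e\,V\cdot D\omega .$$

Since $E\operatorname{div}V=0$, we may center $\omega e$. Finite range of dependence then bounds the total contribution of the first term by $C_KM^{1/4}|w|$.

For the second term,
$$|V\cdot D\omega|\le C_KM^{-1/2}\sum g_j'(t_x)|V_x|,$$
with the sum over nodes near $\Lambda$. The number of active nodes there is binomial with bounded mean. It exceeds $\log M$ with probability smaller than any power of $M$. So $E\,e^2\sum g_j'(t_x)\le C_KM^{3/2}\log M$. By the Cauchy–Schwarz inequality and (5.3), the total contribution is at most $C_KM^{1/4}(\log M)^{1/2}|w|$.

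Thus the third term of (5.7) contributes $o(1)\|w\|$.

Let $v_\Lambda$ be the mean of $V_x$ over the active nodes of $z(\Lambda)$. Let $\nu_\Lambda$ be $K\omega_\Lambda$ times the number of these nodes. Set both to zero if there are no such nodes or if $\omega_\Lambda=0$. The first term of (5.7) equals $M\nu_\Lambda v_\Lambda$. We have shown that
$$\Big|E\,V\cdot DS_j-M\,E\sum_{\mathcal S}w_\Lambda\nu_\Lambda v_\Lambda\Big|\le\big(K^Ce^{-cK}+o(1)\big)\|w\|.\tag{5.8}$$
The $\nu_\Lambda$ are identically distributed and have finite range of dependence. They satisfy $E\nu_\Lambda^4\le K^C$, and $\nu_\Lambda\le C_K$ on good tiles. By (5.3),
$$E\sum_{\mathcal S} v_\Lambda^2\le CK/M.\tag{5.9}$$

*Using the cluster of good tiles.* Regard all tiles outside $3\mathcal S$ as good. For large $K$, (5.4) and the Peierls argument [6] give a unique infinite cluster $\mathcal C$ of good tiles. Call the components of its complement, with diagonal adjacency allowed, *holes*. Each hole is finite and is bounded by a connected set of tiles of $\mathcal C$. A given tile lies in a hole of diameter at least $k\ge0$ with probability at most $e^{-cK(k+1)}$.

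If a hole meeting $\mathcal S$ has diameter greater than $L/2$, or if $|\mathcal C\cap\mathcal S|<L^2/2$, redefine $\mathcal C$ to be empty. For large $R$ we still have $P(\Lambda\notin\mathcal C)\le Ce^{-cK}$ for every $\Lambda\in\mathcal S$. Let $\bar v$ be the mean of $v_\Lambda$ over $\mathcal C\cap\mathcal S$, or zero if this set is empty. Then $\bar v^2\le2L^{-2}\sum_{\mathcal S}v_\Lambda^2$. Write
$$\sum_{\mathcal S}w_\Lambda\nu_\Lambda v_\Lambda=\sum_{\mathcal C\cap\mathcal S}w_\Lambda\nu_\Lambda(v_\Lambda-\bar v)+\sum_{\mathcal S\setminus\mathcal C}w_\Lambda\nu_\Lambda(v_\Lambda-\bar v)+\bar v\sum_{\mathcal S}w_\Lambda\nu_\Lambda .\tag{5.10}$$

By (5.9), the second sum has mean absolute value at most $K^Ce^{-cK}M^{-1/2}|w|$. Since $\sum w_\Lambda=0$, we have $E(\sum w_\Lambda\nu_\Lambda)^2\le C_K|w|^2$. So the last term has mean absolute value at most $C_KL^{-1}M^{-1/2}|w|$.

For the first sum, suppose that $\mathcal C\ne\emptyset$. Extend $v|_{\mathcal C}$ to a function $\tilde v$ on $\mathcal S$ by giving each hole the value at one of its boundary tiles. By (5.5), $|v_\Lambda-v_{\Lambda'}|\le O_\Lambda+O_{\Lambda'}$ for adjacent good tiles. The planar Sobolev inequality $\|\tilde v-\text{mean}\|_{l^2}\le C\|\nabla\tilde v\|_{l^1}$ now gives
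$$\Big(\sum_{\mathcal C\cap\mathcal S}(v_\Lambda-\bar v)^2\Big)^{1/2}\le C\sum_{\Lambda\in3\mathcal S}r_\Lambda O_\Lambda .$$
Here $r_\Lambda$ is one plus the total size of the holes touching $\Lambda$, so $Er_\Lambda^2\le C$. By Lemma 5 and the Cauchy–Schwarz inequality, the first sum in (5.10) has mean absolute value at most $C_KLM^{-1}\mathcal E_j^{1/2}|w|$.

Inserting these three bounds in (5.8), we obtain, uniformly in $j$,
$$|E\,V\cdot DS_j|\le\Big(K^Ce^{-cK}+o(1)+C_K\frac nR\,M^{-1/2}\mathcal E_j^{1/2}\Big)\|w\|.$$
Finally, average over the levels. By (5.6),
$$J^{-1}\sum_j\mathcal E_j^{1/2}\le(3/J)^{1/2}\le C_KM^{-1/4}.$$
Since $\ell=RM^{3/4}$, Lemma 3 gives (5.1). This proves Proposition 1, and with it Theorems 2 and 3. ∎

## APPENDIX

One step of the window exchanges about $R^{p-1}$ nodes. A count could therefore change sign without ever vanishing. We show that, with high probability, this does not happen.

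**Lemma 6.** *Let $p\ge2$, fix $\varepsilon\in(0,1/10)$ and $\rho>0$, and let $|y-q|\le M^{-1/2}$. Put*
$$Z(c)=\#\{x\in B_c:t_x>y\}-M_0.$$
*Let $\Sigma$ be a segment of length $\varepsilon R$, and let $c_0,c_1$ be window centers nearest to its ends. Let $\mathcal A$ be the event that $Z(c_0)>\rho\sqrt M$ and $Z(c_1)<-\rho\sqrt M$. Then the probability that $\mathcal A$ occurs and $Z$ has no zero within $\varepsilon R$ of the midpoint of $\Sigma$ tends to zero as $R\to\infty$, uniformly in $y$ and $\Sigma$.*

*Proof.* Fix a small $\gamma>0$. We let $R\to\infty$ first and then $\gamma\to0$. Take orthonormal coordinates with $e_1$ along $\Sigma$, and put
$$\Sigma_i=\Sigma+3i\gamma Re_2,\qquad 0\le i\le\gamma^{-7/8}.$$
Extend each of these segments to triple length. Let $A_i$ be the set of nodes within $(1+\gamma)R$ of the extensions of $\Sigma_0,\dots,\Sigma_i$. Let $\mathcal F_i$ be generated by the values in $A_i$.

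Let $i\ge1$, and consider centers $c$ within $2\gamma^2R$ of $\Sigma_i$. Then $B_c\subset A_i$. Call the nodes outside $A_{i-1}$ *new*.

A new node $c+v$ of $B_c$ has $|v_1|\le C\sqrt\gamma R$ and $R-|v|\le C\gamma R$. Conversely, for a small constant $a>0$, all nodes within $a\gamma R$ of the patch
$$\{c+v:\ |v|=R,\ |v_1|\le a\sqrt\gamma R,\ v_2\ge R/2\}$$
are new. So $B_c$ has $\asymp\gamma^{3/2}M$ new nodes.

Let $c,c'$ be two such centers with $R^{1/4}\le|c-c'|\le2\gamma^2R$. Their windows share $\asymp\gamma^{3/2}M$ new nodes. On a fixed fraction of the patch, the normal component of $c-c'$ is at least $\sqrt\gamma\,|c-c'|/C$ in absolute value. Hence the symmetric difference of the windows has at least $\gamma|c-c'|R^{p-1}/C$ new nodes.

Put $Z_i(c)=E[Z(c)\mid\mathcal F_{i-1}]$ and $\sigma=\gamma^{3/4}\sqrt M$. Call $i$ *regular* if two conditions hold:

1) $Z_i$ has opposite signs at the centers nearest to the ends of $\Sigma_i$;
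2) $|Z_i(c)-Z_i(c')|\le\sigma$ for all the above centers with $|c-c'|\le\gamma^2R$.

Regularity is $\mathcal F_{i-1}$-measurable. The values at the ends differ from $Z(c_0)$ and $Z(c_1)$ by centered variables of variance $O(\gamma^{1/8}M)$. By Hoeffding's inequality and chaining, the largest increment in 2) has expectation at most $C\gamma\sqrt{M\log(1/\gamma)}$. So $P(\mathcal A,\ i\text{ is not regular})\to0$, uniformly in $i$. By Markov's inequality, at least half of the indices are regular on $\mathcal A$, except with vanishing probability.

If $i$ is regular, some center along $\Sigma_i$ has $|Z_i|\le\sigma$. Let $\mathcal B$ be the set of centers within $\gamma^2R$ of it. On $\mathcal B$ we have $|Z_i|\le2\sigma$. The local limit theorem for the binomial count on the new nodes gives
$$P(Z(c)=0\mid\mathcal F_{i-1})\asymp\sigma^{-1},\qquad c\in\mathcal B .$$
For $|c-c'|\ge R^{1/4}$, apply the binomial concentration bound separately to the shared new nodes and to the symmetric difference. This gives
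$$P(Z(c)=Z(c')=0\mid\mathcal F_{i-1})\le C\sigma^{-1}\big(\gamma|c-c'|R^{p-1}\big)^{-1/2}.$$
Closer pairs form a fraction $O_\gamma(R^{-3p/4})=o(M^{-1/2})$ of all pairs in $\mathcal B$, and are negligible. By the second moment inequality, $Z$ has a zero in $\mathcal B$ with conditional probability at least
$$(\gamma^3M)^{1/2}/(C\sigma)=\gamma^{3/4}/C.$$

This event is $\mathcal F_i$-measurable. Therefore the probability that at least half of the indices are regular and none produces a zero is at most $\exp(-\gamma^{-1/8}/C)$. Letting $\gamma\to0$ completes the proof. ∎
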